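\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{\Large\textbf{A Dichotomy for Divisible Updating of Ambiguous Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker has a single prior and a convex set of interpretations of a signal. We classify the updating rules, defined for all finitely supported priors on an infinite state space, that satisfy three axioms. Beliefs depend only on the joint probabilities of the states and the realized signal. The odds between two states do not move against the one that every interpretation favors. Two independent signals yield the same set of posteriors whether they are processed together or in sequence, the second being applied to each posterior of the first. Exactly two rules qualify: full-Bayesian updating and Tang's conditional maximum likelihood rule. If attention is restricted to signals whose interpretations agree about which states are possible, the solutions are full-Bayesian updating and a one-parameter family of single-valued rules, which use a weighted geometric mean of the largest and the smallest likelihood. In both cases the axioms exclude partial dilation: one departure from full-Bayesian updating rules out dilation at every signal. Neither continuity nor symmetry across states is assumed.
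\bigskip

\noindent\textit{Keywords}: ambiguous information; divisibility; dilation; conditional maximum likelihood; full-Bayesian updating
\medskip

\noindent\textit{JEL Codes}: D81, D83
\end{abstract}

\newpage

\section{Introduction}\label{sec_intro}

Suppose that a decision maker (DM) who is sure of her prior hears from a source whose reliability she does not know. How much of her doubt about the source should become doubt about the state? Full-Bayesian updating (FB) passes on all of it. The DM keeps one posterior for each interpretation of the signal, so her single prior may \emph{dilate} into a set \citep{SW93}. The conditional maximum likelihood rule (CML) of \citet{Tang20} passes on none. The DM weights each state by the largest likelihood that any interpretation gives it, and ends with a single posterior. Tang's rule was motivated by the experiment of \citet{SO23}, in which ambiguity averse subjects did not lower their valuations as FB predicts.

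Both rules are \emph{divisible}: independent signals can be processed together or one at a time, with the same result. Without this property, the predictions of a model of learning depend on how the evidence is grouped. It is natural to ask what other divisible rules there are, and in particular whether any of them lies between FB and CML.

A small example suggests that many do. A fair coin is tossed and a witness reports heads. Her accuracy is somewhere between $1/4$ and $3/4$. Under FB the odds on heads range over $[1/3,3]$, and under CML they stay at $1$. For $0<\gamma<1$, the range $[3^{-\gamma},3^{\gamma}]$ is an obvious compromise. Such ranges multiply across independent witnesses, so the compromise is divisible. A similar construction works with three states.

We show that no such compromise extends to a rule for arbitrarily many states. The DM has a finitely supported prior on an infinite state space, and a rule returns a closed convex set of posteriors. We impose three axioms. The first is Tang's independence of irrelevant signals. The second is monotonicity: if every interpretation makes the signal at least as likely at $s$ as at $s'$, the odds of $s$ against $s'$ do not fall. The third is divisibility, where a DM who holds several posteriors after the first signal updates each of them on the second. Theorem \ref{thm_full} states that \emph{FB and CML are the only rules satisfying these axioms}. The axioms mention neither maximal likelihoods nor dilation, and they do not ask that a posterior come from any one interpretation.

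The dichotomy is not caused by extreme interpretations. Call a signal regular if its interpretations agree about which states can produce it. Theorem \ref{thm_regular} classifies the rules that satisfy the axioms on regular signals only. They are FB and the single-valued rules
\[
\mu_\theta(s)\ \propto\ \mu(s)\,\Big(\max_c c(\theta|s)\Big)^{\alpha}\Big(\min_c c(\theta|s)\Big)^{1-\alpha},\qquad 0\le\alpha\le 1,
\]
where $c$ ranges over the interpretations. So there is still no partial dilation. The remaining signals serve to force $\alpha=1$.

Three consequences follow under the axioms. First, one departure from FB implies that the DM never dilates, and on the full domain it determines her reaction to every signal. Second, FB is the only rule that always selects among the Bayesian posteriors. Third, every rule admits a source all of whose signals are bad news for the same bet. Tang observed that CML can leave the set of Bayesian posteriors and can turn all news into bad news. No non-dilating rule can repair either feature without giving up an axiom.
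\bigskip

\textbf{Related Literature.}
The closest paper is \citet{Tang20}, from which we take the setting, CML and the first axiom. Tang characterizes CML by that axiom, ratio consistency, and increased sensitivity after updating (ISU), and then checks that CML is divisible. We start from divisibility, allow dilation, and find all the solutions. On the full domain, ratio consistency becomes a conclusion and ISU is needed only to exclude FB. Tang works with a fixed finite state space, whereas our two theorems use an infinite one. Proposition \ref{prop_single}, on single-valued rules, covers finite state spaces too. See also \citet{Tang22} on contraction updating.

\citet{Cripps18} introduces divisibility and characterizes it for unambiguous experiments. \citet{GH98} obtain a different two-rule theorem for sets of probabilities: their postulates leave conditioning and ``constraining.'' They require that updating commute with the merging of states, and that a set of priors be updated one element at a time. CML has neither property. Our divisibility axiom borrows the second requirement, but applies it only to intermediate posteriors and not to the interpretations of a signal. \citet{HP05} study how to combine evidence with uncertain likelihoods. \citet{Yanc26} characterizes the ways of rebuilding a set of beliefs that commute with Bayes' rule for unambiguous signals.

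FB is axiomatized by \citet{Pires02}. Rules that retain only some Bayesian posteriors are studied by \citet{GS93}, \citet{Cheng22} and \citet{Kovach24}. \citet{GP18} propose the proxy rule and the requirement that not all news be bad news. CML has a counterpart for belief functions, the plausibility transformation, which commutes with Dempster's rule of combination \citep{Voorbraak89,CS06}. The short proof of Proposition \ref{prop_single} is in the spirit of that work. Most of our effort goes into rules that may dilate.

Two steps of the proof have relatives elsewhere. Lemma \ref{lm_additive} concerns monotone functionals that are additive over logically independent variables. \citet{MPST24} solve the analogous problem for stochastic independence, and our solutions have the neo-additive form of \citet{CEG07}. Lemma \ref{lm_bell} uses an inequality for mixtures of products of the kind introduced by \citet{Bell64} and \citet{CH74}.
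\medskip

Section \ref{sec_framework} sets out the framework and Section \ref{sec_model} defines the rules and divisibility. Section \ref{sec_characterization} states the theorems. Applications follow in Section \ref{sec_application}, the assumptions are examined in Section \ref{sec_discussion}, and Section \ref{sec_conclusion} concludes. Proofs not given in the text appear in the Appendix.

\section{Framework}\label{sec_framework}

\subsection{Preliminary}

The state space $S$ is countably infinite, except where we say otherwise. The set of finitely supported probability distributions on a set $E$ is $\Delta(E)$. Any one problem therefore involves finitely many states, but there is no bound on their number. For finite $E\subseteq S$ we identify $\R^E$ with the vectors on $S$ that vanish outside $E$.

Products, quotients, powers and inequalities of vectors are coordinatewise. We write $\co$ for the convex hull and $\cl$ for the closure. For sets $K$ and $M$ of nonnegative vectors, let
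\[
KM=\co\{km: k\in K,\ m\in M\}.
\]
This product is commutative and associative, and it does not change if a factor is replaced by its convex hull. We write $mK$ for $\{m\}K$. For compact $K$, the vectors $K^+$ and $K^-$ are its coordinatewise maximum and minimum, and $\supp K=\supp K^+$. Note that $(KM)^{+}=K^{+}M^{+}$ and $(KM)^{-}=K^{-}M^{-}$.

\subsection{Prior Sets and Updating Rules}

Let $\mu\in\Delta(S)$ be the DM's prior. A \emph{source} consists of a finite set of signals $\Theta$ and a nonempty compact set $\cC\subseteq\Delta(\Theta)^{\supp\mu}$ of interpretations. The DM's \emph{prior set} $\cP=(\mu,\cC)$ is the convex hull of the distributions
\[
p(s,\theta)=\mu(s)c(\theta|s),\qquad c\in\cC.
\]
These are the simple prior sets of \citet{Tang20}. Max-min preferences correspond one to one to closed convex sets of beliefs \citep{GS89}, so we work with the sets directly.

The \emph{section} of $\cP$ at $\theta$ is $\cP_\theta=\{p(\cdot,\theta):p\in\cP\}$. The signal $\theta$ is \emph{non-null} if $\cP_\theta\ne\{0\}$. A non-null signal is \emph{regular} if all vectors in $\cP_\theta$ have the same support, and \emph{unambiguous} if $\cP_\theta$ is a singleton. A regular signal may rule out some states, but it does so under every interpretation.

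\begin{definition}
The full domain consists of the pairs $(\cP,\theta)$ with $\theta$ non-null, and the regular domain of those with $\theta$ regular. An updating rule on either domain assigns to each of its pairs a nonempty closed convex set $\Gamma(\cP,\theta)\subseteq\Delta(\supp\mu)$.
\end{definition}

Each axiom below is imposed only on pairs in the domain of the rule.

\section{Model}\label{sec_model}

\subsection{Three Ways of Updating}

Let $K=\cP_\theta$. For a nonzero vector $k\ge0$, let $\langle k\rangle=k/\sum_s k(s)$.
\medskip

\textbf{(FB.)} $\Gamma(\cP,\theta)=\cl\{\langle k\rangle:k\in K,\ k\ne0\}$.
\medskip

\textbf{(CML.)} $\Gamma(\cP,\theta)=\{\langle K^+\rangle\}$.
\medskip

\textbf{($\alpha$-CML.)} For $\alpha\in[0,1]$ and regular $\theta$, $\Gamma(\cP,\theta)=\{\langle (K^+)^\alpha (K^-)^{1-\alpha}\rangle\}$, where the vector is zero outside $\supp K$.
\medskip

All three reduce to Bayes' rule at unambiguous signals. On the regular domain, $1$-CML is CML. The parameter $\alpha$ measures the benefit of the doubt that the DM gives to a state whose likelihood is uncertain.

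\subsection{Axiom DIV}

As in \citet{Tang20}, two independent sources $\cC$ and $\cC'$ form a joint source $\cC\otimes\cC'$. Its interpretations are the products $c(\theta|s)c'(\theta'|s)$ with $c\in\cC$ and $c'\in\cC'$.
\bigskip

\textbf{Divisibility (Axiom DIV).} Let $((\mu,\cC),\theta)$ and $((\mu,\cC'),\theta')$ be in the domain, and let $(\theta,\theta')$ be non-null for the joint source. Then
\[
\Gamma\big((\mu,\cC\otimes\cC'),(\theta,\theta')\big)=\cl\co\bigcup_{\nu}\Gamma\big((\nu,\cC'),\theta'\big),
\]
where $\nu$ ranges over the elements of $\Gamma((\mu,\cC),\theta)$ under which $\theta'$ is non-null.
\bigskip

On the right, $\cC'$ is restricted to $\supp\nu$. A rule takes a single prior over $S$ as its input, so each posterior from the first step serves in turn as the prior for the second. Taking the closed convex hull changes no max-min evaluation. For a single-valued rule, the axiom is the property that Tang verifies for CML.

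\section{Characterization}\label{sec_characterization}

\subsection{Axiomatic Foundation}

Two further axioms are needed.
\bigskip

\textbf{Independence of Irrelevant Signals (Axiom IIS).} If $\cP_\theta=\cP'_{\theta'}$, then $\Gamma(\cP,\theta)=\Gamma(\cP',\theta')$.
\bigskip

This is Tang's axiom, with the added convention that the name of a signal is immaterial.
\bigskip

\textbf{Monotonicity (Axiom MON).} Let $s,s'\in\supp\mu$. If $c(\theta|s)\ge c(\theta|s')$ for every $c\in\cC$, then
\[
\frac{\nu(s)}{\mu(s)}\ge\frac{\nu(s')}{\mu(s')}\qquad\text{for every }\nu\in\Gamma((\mu,\cC),\theta).
\]

To interpret MON, consider a bet that gains at $s$, loses at $s'$ and is called off otherwise. If the DM accepts it before the signal, she still accepts it after a signal that favors $s$ over $s'$ under every interpretation.

\begin{theorem}\label{thm_full}
Let $S$ be countably infinite. An updating rule on the full domain satisfies IIS, MON and DIV if and only if it is FB or CML.
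\end{theorem}

\begin{theorem}\label{thm_regular}
Let $S$ be countably infinite. An updating rule on the regular domain satisfies IIS, MON and DIV if and only if it is FB or it is $\alpha$-CML for some $\alpha\in[0,1]$.
\end{theorem}

We prove Theorem \ref{thm_regular} first. Here is an outline of why the axioms are sufficient.

Independent signals multiply sections, so DIV makes the rule multiplicative. One of the two signals may simply rule out some states. It follows that the odds within a group of states do not depend on the likelihoods of other states. We may therefore add auxiliary states, apply MON to them, and delete them afterwards.

We next look at very weak signals. For these, multiplicativity becomes a functional equation that can be solved. The solution scales up and gives constants $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta+\gamma=1$ such that, for a polytope $K$, the highest posterior odds of $s$ against $s'$ are
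\begin{equation}\label{eq_odds}
\left(\frac{K^+(s)}{K^+(s')}\right)^{\alpha}\left(\frac{K^-(s)}{K^-(s')}\right)^{\beta}\left(\max_{k\in K}\frac{k(s)}{k(s')}\right)^{\gamma}.
\end{equation}
Here $\gamma$ is the degree of dilation from the example in the Introduction.

It remains to exclude $0<\gamma<1$. Divide the posterior weights by $(K^+)^\alpha(K^-)^\beta$. We show that the resulting set grows with $K$, and hence contains $k^\gamma$ for each $k\in K$. Now arrange sixteen states in a square, with one signal about the row and an independent signal about the column. By DIV, every vector of weights is a mixture of products of row weights and column weights. The joint section contains mixtures of product likelihoods, so the $\gamma$-th power of such a mixture must again be a mixture of products. Together with the order restrictions from MON, this requires
\[
2\cdot 2^{\gamma}\le 1+3^{\gamma}.
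\]
In $[0,1]$, only $\gamma=0$ and $\gamma=1$ satisfy this inequality. The first value gives $\alpha$-CML. For the second, the same argument identifies the entire posterior set as that of FB.

\subsection{Single-Valued Rules}

If dilation is excluded by assumption and all signals are allowed, a much shorter argument is available. It needs no auxiliary states.

\begin{proposition}\label{prop_single}
Let $S$ be finite or countably infinite. CML is the only single-valued rule on the full domain that satisfies IIS and DIV and agrees with Bayes' rule at unambiguous signals.
\end{proposition}

\section{Application}\label{sec_application}

\subsection{What One Observation Reveals}

The following is immediate from the two theorems.

\begin{corollary}\label{cor_one}
Let a rule on either domain satisfy IIS, MON and DIV. If it differs from FB at one pair $(\cP,\theta)$, it is single-valued at every pair. On the full domain it is then CML.
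\end{corollary}

Consider a max-min DM who regards the witness in the Introduction as ambiguous, but whose valuation of a bet on the coin is unchanged by the report. This is the behavior that \citet{SO23} find among ambiguity averse subjects. If she satisfies the axioms on the full domain, all of Tang's results apply to her. In particular she satisfies ISU. By Tang's Theorem 3, and under its genericity assumption, a designer who can use ambiguous sources comes arbitrarily close to the payoff from dictating, in each state, any action that is optimal for the DM at some belief.

On the regular domain, $\alpha$ can be read from signals of unknown accuracy. There are two states, and the signal matches the state with a probability in $[q,r]$, where $0<q<r<1$ and $q+r>1$. Under $\alpha$-CML the odds of the indicated state are multiplied by
\begin{equation}\label{eq_accuracy}
\left(\frac{r}{1-q}\right)^{\alpha}\left(\frac{q}{1-r}\right)^{1-\alpha}.
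\end{equation}
Since $r(1-r)<q(1-q)$, we have
\begin{equation}\label{eq_mediant}
\frac{r}{1-q}<\frac{q+r}{2-q-r}<\frac{q}{1-r}.
\end{equation}
Hence \eqref{eq_accuracy} is strictly decreasing in $\alpha$, and one such signal identifies $\alpha$.

Following \citet{Liang19} and \citet{Tang20}, compare this source with one of known accuracy $(q+r)/2$. The DM \emph{under-reacts} if ambiguity strictly lowers her max-min valuation of a bet on the indicated state and strictly raises her valuation of a bet on the other state. Tang shows that CML under-reacts. Under our axioms the converse holds.

\begin{corollary}
A rule on the regular domain satisfies IIS, MON and DIV and under-reacts for all such $q$ and $r$ if and only if it is CML.
\end{corollary}

\begin{proof}
CML under-reacts by \eqref{eq_mediant}. FB lowers the valuations of both bets. If $\alpha<1$, then \eqref{eq_accuracy} tends to infinity as $r\to1$ with $q$ fixed, while the middle term of \eqref{eq_mediant} stays bounded.
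\end{proof}

\subsection{Selecting among Bayesian Posteriors}

A common way to limit dilation is to discard some interpretations once the signal is known. This is done by the maximum likelihood rule and by the rules of \citet{Cheng22} and \citet{Kovach24}. One might also select a central point of the FB set. No procedure of either kind that actually shrinks the FB set is compatible with IIS and DIV.

\begin{corollary}\label{cor_select}
On either domain, FB is the only rule that satisfies IIS and DIV and whose posteriors always belong to the FB posterior set.
\end{corollary}

\begin{proof}
Such a rule inherits MON from FB, so we need only exclude $\alpha$-CML. Take three states and a section proportional to $\co\{(1,t,1),(t,1,1)\}$ with $t>1$. Every FB posterior satisfies $\nu_1+\nu_2=(1+t)\nu_3$. The $\alpha$-CML posterior is $\langle(t^\alpha,t^\alpha,1)\rangle$, and no $\alpha$ gives $2t^\alpha=1+t$ for all $t>1$.
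\end{proof}

\subsection{Bad News}

For a max-min DM, the requirement of \citet{GP18} that not all news be bad news implies the following. For every source whose signals are in the domain and every bet on the state, some signal leaves the value of the bet at least as high as before.

\begin{corollary}
On either domain, every rule that satisfies IIS, MON and DIV violates this requirement.
\end{corollary}

\begin{proof}
Take a uniform prior on $\{s,s'\}$ and two signals $\theta,\theta'$. Let $c(\theta|s')=1/2$ and let $c(\theta|s)$ range over $[\epsilon,1-\epsilon]$, where $0<\epsilon<1/2$. The two signals are regular and have the same section. Under FB, both lower the value of a bet on $s$. Under $\alpha$-CML, both multiply the odds of $s$ by $2(1-\epsilon)^\alpha\epsilon^{1-\alpha}$, which differs from $1$ for small $\epsilon$. Both signals then lower the probability of the same state.
\end{proof}

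\section{Discussion}\label{sec_discussion}

\subsection{The Role of the Assumptions}

None of the three axioms can be dropped, as Appendix B shows. Three features of the framework also matter.

The first is the number of states. For regular $K$ and $0<\gamma<1$, let $R_{ss'}(K)$ be the expression \eqref{eq_odds} with $\alpha=1-\gamma$ and $\beta=0$. Consider the posterior set
\begin{equation}\label{eq_three}
\{\nu\in\Delta(\supp K):\ \nu(s)\le R_{ss'}(K)\,\nu(s')\text{ for all }s,s'\in\supp K\}.
\end{equation}
When $|S|\le3$, this rule satisfies all three axioms on the regular domain (Appendix B). So Theorem \ref{thm_regular} needs some richness of $S$.

The second is that DIV updates intermediate posteriors one at a time. A DM could instead use the set \eqref{eq_three} as a record of the numbers $R_{ss'}$ and multiply these numbers as signals arrive. Her final beliefs would not depend on the order of the signals, for any number of states. But they would not in general be the beliefs obtained by applying her own rule to the posteriors she held along the way. Our theorems do not cover procedures of this kind.

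The third is that a rule depends on the interpretations only through their convex hull, which is all that max-min preferences reveal. If the list $\cC$ itself could be used, one could take the convex hull of the posteriors proportional to $\mu(s)c(\theta|s)^\gamma(\max_{c'\in\cC}c'(\theta|s))^{1-\gamma}$, $c\in\cC$. This procedure is monotone and divisible. However, it can give different posteriors to two DMs with identical ex-ante preferences.

\subsection{Ambiguous Priors}

\citet{Tang20} shows that ISU cannot be maintained when the prior over states is itself ambiguous. Theorem \ref{thm_full} has a related implication. Let a rule be defined at the non-null signals of all compact convex sets of distributions on finite sets $E\times\Theta$, $E\subseteq S$. Suppose that it satisfies IIS throughout, and MON and DIV when the prior over states is unique. Suppose also that a sure signal leaves the set of beliefs over $S$ unchanged, and that attaching the outcome of an independent objective lottery to a signal has no effect.

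Then the rule is FB. Indeed, the last condition allows any section to be scaled down, and a sufficiently small multiple of it is the section of a prior set with a unique prior over states. So one of the two formulas in Theorem \ref{thm_full} holds everywhere. The condition on sure signals excludes the single-valued one.

\section{Conclusion}\label{sec_conclusion}

With an unlimited supply of states, independence of irrelevant signals, monotonicity and divisibility leave two ways to treat ambiguous information. The DM keeps every Bayesian posterior, or she keeps one posterior computed from extreme likelihoods. When all non-null signals are allowed, the second way is CML.

We have not determined whether either theorem holds on some fixed finite state space with more than three states. It would also be useful to know how large the violations of divisibility must be for a rule with a given degree of partial dilation.

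\newpage
\section{Appendix}

\subsection{Appendix A: Proofs of Propositions and Theorems}

Let $\mathcal K$ be the family of nonempty compact convex subsets of the orthants $\R^E_+$ with $E\subseteq S$ finite. On the regular domain, we include only sets whose elements all have the same support. In both cases $\mathcal K$ is closed under products.

\begin{lemma}\label{lm_cones}
Let $S$ be finite or countably infinite. A rule satisfying IIS and MON agrees with Bayes' rule at unambiguous signals. If a rule has the latter property and satisfies IIS and DIV, then there are closed convex cones $C(K)\subseteq\R_+^{\supp K}$, $K\in\mathcal K$, nonzero unless $K=\{0\}$, such that $\Gamma(\cP,\theta)=C(\cP_\theta)\cap\Delta(S)$ and
\begin{equation}\label{eq_mult}
C(\{k\})=\R_+k,\qquad C(KM)=\cl\big(C(K)C(M)\big).
\end{equation}
\end{lemma}

\begin{proof}
Call $K\ne\{0\}$ small if $\sum_sK^+(s)\le1$. The section at a non-null signal is small. Conversely, a small $K$ is a section: take $\mu=\langle K^+\rangle$ and a source with two signals and $c(\theta|s)=k(s)/\mu(s)$, $k\in K$. When $K=\{k\}$ this likelihood is constant, so MON forces the posterior to be $\mu=\langle k\rangle$. With IIS this proves the first claim.

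For small $K$, let $C(K)$ be the cone generated by the posterior set. It is well defined by IIS, and the prior just used shows that it is supported on $\supp K$. Put $C(\{0\})=\{0\}$. If $K$ is small and $M^+\le1$, DIV gives
\begin{equation}\label{eq_div}
C(KM)=\cl\co\bigcup_{\nu\in C(K)\cap\Delta(S)}C(\nu M).
\end{equation}
If $KM=\{0\}$, both sides are $\{0\}$. For $M=\{m\}$, Bayes' rule turns \eqref{eq_div} into $C(mK)=\cl(mC(K))$. In particular $C(\rho K)=C(K)$ for $0<\rho\le1$. We may thus extend $C$ to $\mathcal K$ by scaling, and $C(mK)=\cl(mC(K))$ then holds for all $K\in\mathcal K$ and $m\ge0$. Substituting $C(\nu M)=\cl(\nu C(M))$ into \eqref{eq_div} gives \eqref{eq_mult}.
\end{proof}

Conversely, a rule given by closed convex cones satisfying \eqref{eq_mult} satisfies \eqref{eq_div}, and hence DIV. The cones of FB, CML and $\alpha$-CML are $\cl(\R_+K)$, $\R_+K^+$ and $\R_+(K^+)^\alpha(K^-)^{1-\alpha}$. Each satisfies \eqref{eq_mult} on its domain. IIS and MON are immediate from the formulas. This proves that the rules named in Theorems \ref{thm_full} and \ref{thm_regular} and in Proposition \ref{prop_single} have the stated properties. It remains to show that no other rules do.

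\begin{proof}[Proof of Proposition \ref{prop_single}]
Fix $K\neq\{0\}$. Let $T$ be the convex hull of $0$ and the unit vectors $e_s$, $s\in\supp K$. Then $KT=K^+T$. Since the rule is single-valued, $C(T)=\R_+d$ for some $d$. For $s\in\supp K$, the cone $C(e_sT)=\R_+d(s)e_s$ is nonzero, so $d(s)>0$. By \eqref{eq_mult}, $dC(K)=C(KT)=C(K^+T)=\R_+dK^+$. Dividing by $d$ gives $C(K)=\R_+K^+$.
\end{proof}

From now on $S$ is infinite and the rule satisfies IIS, MON and DIV.

\subsubsection*{Step 1. Removing the normalization}

A set or function is \emph{positive} if all its coordinates or values are strictly positive. A nonempty compact convex set $L\subseteq\R^n_+$ is \emph{admissible} if the domain is full, or if the domain is regular and $L$ is positive. A \emph{coordinate map} is a map $\sigma(y)=(y_{i_1},\dots,y_{i_m})$, where indices may be omitted or repeated.

\begin{lemma}\label{lm_phi}
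There is a map $\Phi$ from admissible sets to admissible sets in the same space with the following properties.
\begin{enumerate}
\item[(a)] $\Phi(\sigma L)=\sigma\Phi(L)$ for every coordinate map $\sigma$.
\item[(b)] Let $\rho>0$. If one of the inequalities $y_i\le\rho y_j$, $y_i\le\rho$, $y_i\ge\rho$ holds on $L$, it holds on $\Phi(L)$. In particular $\Phi(\{\ell\})=\{\ell\}$.
\item[(c)] $\Phi(LM)=\Phi(L)\Phi(M)$.
\item[(d)] If $K\in\mathcal K$ is not $\{0\}$ and is viewed as a subset of $\R^{\supp K}$, then $C(K)=\cl(\R_+\Phi(K))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for distinct $s,s'$ and $\rho>0$,
\begin{equation}\label{eq_unanimity}
k(s)\le\rho k(s')\text{ for all }k\in K\quad\Longrightarrow\quad y(s)\le\rho y(s')\text{ for all }y\in C(K).
\end{equation}
Let $E=\supp K\cup\{s,s'\}$. By \eqref{eq_mult}, we may multiply by a positive vector on $E$ and assume that $\rho=1$ and $K^+\le1/|E|$. Unless $K=\{0\}$, it is then a section under the uniform prior on $E$, and MON applies.

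Given an admissible $L\subseteq\R^n_+$, place the set $\{1\}\times L$ on distinct states $s_0,s_1,\dots,s_n$. By \eqref{eq_unanimity}, all coordinates on $C(\{1\}\times L)$ are bounded by a fixed multiple of the coordinate $s_0$. So this cone is generated by $\{1\}\times\Phi(L)$ for a unique nonempty compact convex set $\Phi(L)$. Property (b) follows from \eqref{eq_unanimity}, and it shows that $\Phi(L)$ is admissible. Property (c) follows from \eqref{eq_mult}. Multiplying by the indicator of $\{s_1,\dots,s_n\}$ gives (d).

So far $\Phi$ may depend on the states chosen. Place $\{1\}\times L$ and $\{1\}\times\sigma L$ on disjoint blocks of states, and let $K=\{(1,\ell,1,\sigma\ell):\ell\in L\}$. By \eqref{eq_unanimity}, every element of $C(K)$ has the form $(t,y,t,\sigma y)$. Multiplying by the indicator of the first block shows that $C(K)$ is generated by the vectors $(1,y,1,\sigma y)$ with $y\in\Phi(L)$. Multiplying by the indicator of the second block then gives $\Phi(\sigma L)=\sigma\Phi(L)$ for these two placements. Any two placements are disjoint from some third one. Taking $\sigma$ to be the identity therefore shows that $\Phi$ does not depend on the placement, and (a) follows.
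\end{proof}

Write $\xi\otimes\eta$ for the matrix $(\xi_i\eta_j)$, and let $L\otimes M=\co\{\xi\otimes\eta:\xi\in L,\eta\in M\}$. This set is the product of images of $L$ and $M$ under coordinate maps. So (a) and (c) imply
\begin{equation}\label{eq_tensor}
\Phi(L\otimes M)=\Phi(L)\otimes\Phi(M).
\end{equation}

It is convenient to index interpretations by $\Omega=[0,1)$. An \emph{interval} of $\Omega$ is a nonempty set $[t,t')$. An \emph{event} is a finite union of intervals that is neither empty nor $\Omega$. Let $\mathcal B$ be the linear span of the indicators of intervals, with the supremum norm. A function in $\mathcal B$ is admissible if it is nonnegative (full domain) or positive (regular domain). For a tuple $X=(X_1,\dots,X_n)$ of admissible functions, let $[X]$ be the convex hull of its range. Every admissible polytope has this form.

Let $\mathcal F$ be the set of real functionals $x$ on the admissible functions such that
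\[
x(X):=(x(X_1),\dots,x(X_n))\in\Phi([X])\qquad\text{for every tuple }X.
\]
By (b), each $x\in\mathcal F$ is monotone, is positively homogeneous and fixes constants. It is therefore continuous on the positive functions.

\begin{lemma}\label{lm_functionals}
$\Phi([X])=\{x(X):x\in\mathcal F\}$ for every tuple $X$.
\end{lemma}

\begin{proof}
Fix $y\in\Phi([X])$. The condition $x(X)=y$ and the conditions defining $\mathcal F$ are closed in the compact space $\prod_Y[\min Y,\max Y]$, where $Y$ ranges over the admissible functions. So it suffices to satisfy finitely many of them. List the functions involved, including those in $X$, in a tuple $X'$ without repetitions. By (a), $y$ lifts to a point of $\Phi([X'])$. By (a) again, this point satisfies all the chosen conditions.
\end{proof}

\subsubsection*{Step 2. The range of the posterior odds}

For $u,v\in\mathcal B$, write $u\perp v$ if $(u,v)$ takes every value in $\{\min u,\max u\}\times\{\min v,\max v\}$.

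\begin{lemma}\label{lm_additive}
Let $z:\mathcal B\to\R$ be monotone, fix constants, and satisfy $z(u+v)=z(u)+z(v)$ whenever $u\perp v$. Then there are a linear functional $\lambda$, nonnegative on nonnegative functions, and real numbers $a,b$ such that
\[
z(u)=\lambda(u)+a\max u+b\min u\qquad\text{for all }u\in\mathcal B.
\]
\end{lemma}

\begin{proof}
Since $u\perp t$ for every constant $t$, we have $z(u+t)=z(u)+t$. By monotonicity, $z$ is continuous.

We first show that $z(u+v)=z(u)+z(v)$ if $u$ and $v$ have a common maximizer and a common minimizer. Partition $\Omega$ into intervals on which $(u,v)$ is constant. Cut each in half, and let $A$ be the union of the left halves. Choose $w\in\mathcal B$ whose range on each half is the whole range of $v$. Define
\[
(v_1,v_2)=(v,w)\text{ on }A,\qquad (v_1,v_2)=(w,v)\text{ off }A.
\]
Then $v_1+v_2=v+w$, and $v_1$ and $v_2$ have the same range as $v$. Clearly $v\perp w$ and $(u+v)\perp w$. The values on $A$ show that $v_1\perp v_2$, and the values off $A$ show that $u\perp v_1$. On $A$, the function $u+v_1=u+v$ attains $\max u+\max v$ and $\min u+\min v$, which are therefore its extremes on $\Omega$. Hence $(u+v_1)\perp v_2$. It follows that
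\begin{align*}
z(u+v)+z(w)&=z(u+v_1+v_2)=z(u)+z(v_1)+z(v_2)\\
&=z(u)+z(v+w)=z(u)+z(v)+z(w),
\end{align*}
as claimed.

For distinct $\omega,\tau\in\Omega$, let $\mathcal B_{\omega\tau}$ be the convex cone of functions maximized at $\omega$ and minimized at $\tau$. These cones cover $\mathcal B$. Each of them spans $\mathcal B$, because any $u$ enters it when we add a large multiple of $1_I-1_J$, for short disjoint intervals $I\ni\omega$ and $J\ni\tau$. As $z$ is additive and continuous on $\mathcal B_{\omega\tau}$, it agrees there with a unique linear functional $\lambda_{\omega\tau}$.

Let $\omega,\omega',\tau$ be distinct. The same argument, with a third interval around $\omega'$, shows that $\mathcal B_{\omega\tau}\cap\mathcal B_{\omega'\tau}$ spans $\{u:u(\omega)=u(\omega')\}$. So $\lambda_{\omega\tau}-\lambda_{\omega'\tau}$ is a multiple of $\delta_\omega-\delta_{\omega'}$, where $\delta_\omega$ is evaluation at $\omega$. Sum these identities around a triple $\omega,\omega',\omega''$. Since evaluations at distinct points are linearly independent, the three multiples are equal. Arguing likewise for minimizers, we obtain
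\[
\lambda_{\omega\tau}-\lambda_{\omega'\tau}=a(\tau)(\delta_\omega-\delta_{\omega'}),\qquad
\lambda_{\omega\tau}-\lambda_{\omega\tau'}=b(\omega)(\delta_\tau-\delta_{\tau'}).
\]
For four distinct points these identities give
\[
(a(\tau)-a(\tau'))(\delta_\omega-\delta_{\omega'})=(b(\omega)-b(\omega'))(\delta_\tau-\delta_{\tau'}).
\]
Thus $a$ and $b$ are constant, and $\lambda=\lambda_{\omega\tau}-a\delta_\omega-b\delta_\tau$ does not depend on $(\omega,\tau)$. This proves the formula.

Finally, given an interval $A\ne\Omega$, take disjoint intervals $I,J$ outside $A$ and put $u=1_I-1_J$. The functions $u$ and $u+1_A$ have the same extremes. So $\lambda(1_A)=z(u+1_A)-z(u)\ge0$.
\end{proof}

\begin{lemma}\label{lm_odds}
There are $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta+\gamma=1$ such that every positive polytope $L$ satisfies
\[
\max_{y\in\Phi(L)}\frac{y_i}{y_j}=\left(\frac{L^+_i}{L^+_j}\right)^{\alpha}\left(\frac{L^-_i}{L^-_j}\right)^{\beta}\left(\max_{\ell\in L}\frac{\ell_i}{\ell_j}\right)^{\gamma}\qquad\text{for all }i,j.
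\]
\end{lemma}

\begin{proof}
By (a), it suffices to treat $L\subseteq\R^2$ and $(i,j)=(1,2)$. Let $h(L)$ be the logarithm of the left side. By (c), $h(LM)=h(L)+h(M)$. For $u,v\in\mathcal B$ put
\[
H(u,v)=h([e^u,e^v])=\max_{x\in\mathcal F}\big(\log x(e^u)-\log x(e^v)\big).
\]
If $u\perp v$, then $[e^u,e^v]$ is the rectangle $[e^u,1][1,e^v]$, so
\begin{equation}\label{eq_rectangle}
H(u,v)=H(u,0)+H(0,v)\qquad\text{when }u\perp v.
\end{equation}
Next let $(u,v)$ be any pair, taking $m$ distinct values, and put $L=[e^u,e^v]$ and $L'=[e^{2u},e^{2v}]$. Any product of $m+1$ values of $(e^u,e^v)$ has a repeated factor. Hence $L^{m+1}=L'L^{m-1}$, where powers denote repeated products of sets. Applying $h$ gives
\begin{equation}\label{eq_double}
H(2u,2v)=2H(u,v).
\end{equation}

Let $\mathcal Z$ be the set of functionals $z$ that satisfy the hypotheses of Lemma \ref{lm_additive} and obey $z(r)-z(r')\le H(r,r')$ for all $r,r'\in\mathcal B$. We claim that
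\begin{equation}\label{eq_attain}
H(u,v)=\max_{z\in\mathcal Z}\big(z(u)-z(v)\big).
\end{equation}
For $k\ge1$, choose $x_k\in\mathcal F$ attaining $H(2^{-k}u,2^{-k}v)$, and define
\[
z_k(r)=2^k\log x_k\big(\exp(2^{-k}r)\big)\in[\min r,\max r].
\]
Each $z_k$ is monotone and fixes constants. By \eqref{eq_double}, $z_k(r)-z_k(r')\le H(r,r')$, with equality at $(u,v)$. These properties pass to a cluster point $z$ of $(z_k)$ in the product topology.

To check additivity, let $r\perp r'$, $X=\exp(2^{-k}r)$ and $Y=\exp(2^{-k}r')$. The map $(\xi,\eta)\mapsto(\xi,\eta,\xi\eta)$ is affine in each argument, and $(X,Y)$ visits the four corners of the smallest rectangle containing its range. Therefore
\[
[X,Y,XY]=[X,1,X]\,[1,Y,Y].
\]
By (b) and (c), the vector $(x_k(X),x_k(Y),x_k(XY))$ is an average of vectors $(\xi,\eta,\xi\eta)$ with $(\xi,\eta)$ in that rectangle. Bounding the covariance of $\xi$ and $\eta$ gives
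\[
|x_k(XY)-x_k(X)x_k(Y)|\le(\max X-\min X)(\max Y-\min Y)=O(4^{-k}).
\]
All three values of $x_k$ tend to $1$. So $z_k(r+r')-z_k(r)-z_k(r')=O(2^{-k})$. Hence $z\in\mathcal Z$, and \eqref{eq_attain} holds.

For an event $A$, define
\[
\alpha=-H(0,1_A),\qquad \beta=1-H(1_A,0),\qquad \gamma=1-\alpha-\beta.
\]
The numbers $\alpha$ and $1-\beta$ are the logarithms of the endpoints of $\Phi([1,e])\subseteq[1,e]$, where $[1,e]$ is the real interval. So $\alpha,\beta,\gamma$ are nonnegative and do not depend on $A$.

Let $z\in\mathcal Z$ have the representation $(\lambda,a,b)$ of Lemma \ref{lm_additive}. Then $\lambda(1)+a+b=1$. For every event $A$,
\[
\alpha\le z(1_A)=a+\lambda(1_A),\qquad 1-\beta\ge z(1-1_A)=1-b-\lambda(1_A).
\]
By cutting $\Omega$ into many intervals, we can make $\lambda(1_A)$ arbitrarily small. Thus $a\ge\alpha$ and $b\ge\beta$. Put $t=\max(u-v)$. Both $\max u-\max v$ and $\min u-\min v$ are at most $t$, and $\lambda(u-v)\le\lambda(1)t$. Hence
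\begin{equation}\label{eq_upper}
z(u)-z(v)\le\alpha(\max u-\max v)+\beta(\min u-\min v)+\gamma t.
\end{equation}

To attain this bound, choose an event $A$ on which $u-v=t$, and an event $A'$ with $1_A\perp1_{A'}$. By \eqref{eq_rectangle} and \eqref{eq_attain}, some $z\in\mathcal Z$ has $z(1_A)-z(1_{A'})=\gamma$. For this $z$,
\[
\gamma=\lambda(1_A)-\lambda(1_{A'})\le\lambda(1_A)\le\lambda(1)=1-a-b\le\gamma.
\]
So $a=\alpha$, $b=\beta$ and $\lambda(1_A)=\lambda(1)=\gamma$. Then $\lambda(u-v)=\gamma t$, and \eqref{eq_upper} is an equality. By \eqref{eq_attain}, $H(u,v)$ equals the right side of \eqref{eq_upper}.
\end{proof}

\subsubsection*{Step 3. An inequality for mixtures of products}

Call a vector $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)$ \emph{ordered} if $\xi_1$ and $\xi_2$ both lie in $[\xi_0,\xi_3]$. In the next lemma, $\mathcal A$ is any one of three classes of nonempty sets, taken in all dimensions: the positive polytopes, the positive compact convex sets, or the nonnegative compact convex sets.

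\begin{lemma}\label{lm_bell}
Let $G$ assign to each set in $\mathcal A$ a nonempty compact convex set of nonnegative vectors in the same space. Suppose that $G$ satisfies (a) and (c), that it preserves inequalities of the form $y_i\le y_j$, and that
\begin{equation}\label{eq_point}
(1,1)\in G(\Sigma)\quad\text{for every }\Sigma=\co\{(1,1),(\rho,\rho')\}\in\mathcal A\text{ with }\rho\le1\le\rho'.
\end{equation}
Let $L\in\mathcal A$ contain a positive vector.
\begin{enumerate}
\item[(i)] If $L\subseteq L'\in\mathcal A$, then $G(L)\subseteq G(L')$.
\item[(ii)] Let $L$ be a polytope of $4\times4$ matrices. Suppose that each vertex is a finite sum of matrices $\xi\otimes\eta$, with $\xi,\eta$ ordered and $\{\xi\},\{\eta\}\in\mathcal A$. Then every $y\in G(L)$ satisfies
\begin{equation}\label{eq_bell}
y_{11}-y_{12}-y_{21}+y_{22}\le y_{33}-y_{30}-y_{03}+y_{00}.
\end{equation}
\end{enumerate}
\end{lemma}

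\begin{proof}
Since $G$ satisfies (a) and (c), it satisfies \eqref{eq_tensor}.

(i) Let $\ell^*\in L$ be positive. Choose $0\le\rho\le1\le\rho'$ such that $\rho\ell^*\le\ell'\le\rho'\ell^*$ for all $\ell'\in L'$, with $\rho>0$ if $L'$ is positive. Let $N\in\mathcal A$ be the convex hull of the vectors
\[
(\ell,\ell,\ell),\qquad(\rho\ell,\ell,\rho'\ell),\qquad(\rho\ell^*,\ell',\rho'\ell^*),\qquad \ell\in L,\ \ell'\in L'.
\]
On $N$, the middle block lies between the first and the third. The projection of $N$ on the middle block is $L'$, and its projection on the two outer blocks is $\Sigma\otimes L$. Let $y\in G(L)$. By \eqref{eq_point} and \eqref{eq_tensor}, $(y,y)\in G(\Sigma\otimes L)$. By (a), $(y,y',y)\in G(N)$ for some $y'\in G(L')$. Since $G$ preserves inequalities, $y\le y'\le y$. So $y\in G(L')$.

(ii) A sum $\sum_{k=1}^m\xi^k\otimes\eta^k$ is the average of the matrices $(m\xi^k)\otimes\eta^k$. So $L\subseteq P\otimes Q$ for some polytopes $P,Q\in\mathcal A$ of ordered vectors. By (i), $G(L)\subseteq G(P)\otimes G(Q)$. The sets $G(P)$ and $G(Q)$ consist of ordered vectors, and ordered vectors satisfy
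\[
(\xi_1-\xi_2)(\eta_1-\eta_2)\le(\xi_3-\xi_0)(\eta_3-\eta_0).
\]
This is \eqref{eq_bell} for $y=\xi\otimes\eta$, and \eqref{eq_bell} is preserved by averaging.
\end{proof}

We shall apply part (ii) to the following matrices. Let $\mathbf 1=(1,1,1,1)$, $d^1=(0,1,0,1)$ and $d^2=(0,0,1,1)$, all of which are ordered. For nonnegative $Z,W_1,W_2\in\mathcal B$ and $\epsilon\ge0$, let
\[
X^\epsilon=Z\,(\mathbf 1\otimes\mathbf 1)+\sum_{i=1}^2W_i\,(d^i+\epsilon\mathbf 1)\otimes(d^i+\epsilon\mathbf 1).
\]
This is a tuple of sixteen functions. At $\epsilon=0$, its entries $11$, $22$ and $33$ are $Z+W_1$, $Z+W_2$ and $Z+W_1+W_2$. The other five entries that appear in \eqref{eq_bell} equal $Z$.

\subsubsection*{Step 4. Completing the proofs}

\begin{proof}[Proof of Theorem \ref{thm_regular}]
Take $\alpha,\beta,\gamma$ from Lemma \ref{lm_odds}. For positive polytopes $L$, define
\[
G(L)=(L^+)^{-\alpha}(L^-)^{-\beta}\,\Phi(L).
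\]
Then $G$ satisfies (a) and (c), $G(\{\ell\})=\{\ell^\gamma\}$, and
\begin{equation}\label{eq_G}
\max_{y\in G(L)}\frac{y_i}{y_j}=\left(\max_{\ell\in L}\frac{\ell_i}{\ell_j}\right)^{\gamma}.
\end{equation}
Applying \eqref{eq_G} to $L\times\{1\}$ and using (a), we find that $(L^-)^\gamma\le y\le(L^+)^\gamma$ for all $y\in G(L)$.

Suppose that $\gamma=0$. Then $\Phi(L)=\{(L^+)^\alpha(L^-)^{1-\alpha}\}$ for positive polytopes, and in particular for positive intervals in $\R$. By (a), applied to one coordinate at a time, the formula holds for all positive compact convex sets. By (d), the rule is $\alpha$-CML.

Suppose that $\gamma>0$. By \eqref{eq_G}, $G$ preserves inequalities $y_i\le y_j$. For $\Sigma$ as in \eqref{eq_point}, every $y\in G(\Sigma)$ has $y_1\le1\le y_2$, and by \eqref{eq_G} some such $y$ has $y_1=y_2$. So \eqref{eq_point} holds, and Lemma \ref{lm_bell} applies to $G$ on the positive polytopes.

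Fix $x\in\mathcal F$ and put $\tilde x(Y)=x(Y)(\max Y)^{-\alpha}(\min Y)^{-\beta}$ for positive $Y$. If $Z$ is positive and $\epsilon>0$, then $\tilde x(X^\epsilon)\in G([X^\epsilon])$ satisfies \eqref{eq_bell}. Letting $\epsilon\to0$ gives
\begin{equation}\label{eq_increments}
\tilde x(Z+W_1)+\tilde x(Z+W_2)\le\tilde x(Z)+\tilde x(Z+W_1+W_2).
\end{equation}
With $Z=W_1=W_2=1$, this reads $2\cdot2^\gamma\le1+3^\gamma$, which fails for $0<\gamma<1$ by strict concavity. So $\gamma=1$, $\alpha=\beta=0$, $G=\Phi$ and $\tilde x=x$.

Let $Y$ and $Y'$ be positive. Taking $W_1=Y$, $W_2=Y'$ and constants $Z\to0$ in \eqref{eq_increments} gives $x(Y)+x(Y')\le x(Y+Y')$. The case $W_1=W_2$ shows that the continuous function $g(t)=x(Y+tY')$ is midpoint convex on $[0,\infty)$, and hence convex. Therefore
\[
x(Y+Y')-x(Y)=g(1)-g(0)\le\lim_{t\to\infty}\frac{g(t)}{t}=x(Y').
\]
So $x$ is additive on the positive functions. It agrees there with a monotone linear functional $\lambda_x$ on $\mathcal B$ with $\lambda_x(1)=1$. For a tuple $X$, the vector $\lambda_x(X)$ is an average of the values of $X$. By Lemma \ref{lm_functionals}, $\Phi(L')\subseteq L'$ for every positive polytope $L'$.

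Finally, apply Lemma \ref{lm_bell}(i) to $\Phi$ on the positive compact convex sets. If $\ell\in L\subseteq L'$ and $L'$ is a positive polytope, then
\[
\{\ell\}=\Phi(\{\ell\})\subseteq\Phi(L)\subseteq\Phi(L')\subseteq L'.
\]
Since $L$ is the intersection of such polytopes, $\Phi(L)=L$. By (d), the rule is FB.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_full}]
The restriction of the rule to the regular domain satisfies the axioms, and its map $\Phi$ is the restriction of the present $\Phi$ to positive sets. By the preceding proof, one of the two cases below holds.

Let $I_0=\Phi([0,1])$, a closed subinterval of $[0,1]$. By (d), $I_0\ne\{0\}$. By (c), $I_0I_0=I_0$. So $I_0$ is $\{1\}$ or $[0,1]$.
\medskip

\emph{Case 1: $\Phi(L)=L$ for all positive $L$.} Each $x\in\mathcal F$ is now defined on the nonnegative functions. On the positive ones it agrees with a monotone linear functional $\lambda_x$ with $\lambda_x(1)=1$. Fix an event $A$. Since $1\in I_0$, some $x\in\mathcal F$ has $x(1_A)=1$. For this $x$,
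\[
1\le x\big(1_A+\tfrac12 1_{A^c}\big)=1-\tfrac12\lambda_x(1_{A^c}).
\]
So $\lambda_x(1_{A^c})=0$, and $x(1_A+\rho'1_{A^c})=1$ for all $\rho'\ge1$. This proves \eqref{eq_point} for $\Phi$ when $\rho=0$. For $\rho>0$ it holds because $\Phi(\Sigma)=\Sigma$. Hence Lemma \ref{lm_bell} applies to $\Phi$ on the nonnegative compact convex sets.

Now let $x\in\mathcal F$ be arbitrary, and let $Z\ge0$ be nonzero. With $W_1=W_2=1$, the polytope $[X^0]$ contains a positive matrix. So \eqref{eq_bell} gives
\[
x(Z)\ge2x(Z+1)-x(Z+2)=\lambda_x(Z).
\]
Also $x(Z)\le x(Z+\epsilon)=\lambda_x(Z)+\epsilon$ for every $\epsilon>0$, and $x(0)=0$. Thus $x=\lambda_x$ on all nonnegative functions, and $\Phi(L')\subseteq L'$ for all nonnegative polytopes $L'$.

Let $K$ be the section at a non-null signal, viewed as a subset of $\R^{\supp K}$. By convexity it contains a positive vector, and its positive vectors are dense in it. By Lemma \ref{lm_bell}(i), the closed set $\Phi(K)$ contains these vectors and lies in every nonnegative polytope containing $K$. So $\Phi(K)=K$, and the rule is FB.
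\medskip

\emph{Case 2: $\Phi(L)=\{(L^+)^\alpha(L^-)^{1-\alpha}\}$ for all positive $L$.} From $[0,1][\frac12,1]=[0,1]$ we get $I_0=2^{\alpha-1}I_0$. Hence $\alpha=1$. If $I_0=\{1\}$, then $\Phi$ sends every interval in $\R_+$ to its upper endpoint. By (a), $\Phi(L)=\{L^+\}$ for all $L$, and the rule is CML.

Suppose instead that $I_0=[0,1]$. The cube $[0,1]^n$ is a product of $n$ sets, in each of which one coordinate ranges over $[0,1]$ and the others equal $1$. So $\Phi([0,1]^n)=[0,1]^n$. Let $T=\co\{(0,0),(1,0),(0,1)\}$ and
\[
L=\co\{(\tfrac14,\tfrac34),(\tfrac34,\tfrac14)\}\ [0,1]^2.
\]
By (c), $(\frac34,\frac34)\in\Phi(L)$. Since $0\in L\subseteq T$, the set $\{(\ell,t)\in L\times T:\ell\le t\}$ projects onto $L$ and onto $T$. By (a) and (b), some $y\in\Phi(T)$ satisfies $y\ge(\frac34,\frac34)$.

The set $T\otimes T$ is the convex hull of $0$ and the four matrix units, so it is unchanged when multiplied by the cube $[0,1]^4$. The same is then true of $\Phi(T\otimes T)$. This set contains $y\otimes y$, and hence the diagonal matrix $w$ with entries $y_1^2$ and $y_2^2$. For this matrix,
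\[
w_{11}-w_{12}-w_{21}+w_{22}\ge\tfrac98.
\]
But by \eqref{eq_tensor}, $w$ is an average of matrices $\xi\otimes\eta$ with $\xi,\eta\in[0,1]^2$. For each of these the same expression is $(\xi_1-\xi_2)(\eta_1-\eta_2)\le1$. This contradiction completes the proof.
\end{proof}

\subsection{Appendix B: Other Proofs}

The first three examples apply on both domains.
\medskip

\textbf{IIS and MON without DIV.} The maximum likelihood rule normalizes those $k\in\cP_\theta$ that maximize $\sum_sk(s)$. It satisfies IIS, and its posteriors are FB posteriors, so it satisfies MON. It is not FB, so by Corollary \ref{cor_select} it violates DIV.
\medskip

\textbf{MON and DIV without IIS.} Let the posterior be proportional to $\mu(s)(\max_cc(\theta|s))^{1/2}$, a rule considered by \citet{Tang20}. MON is clear, and DIV holds because maximal likelihoods multiply. The rule is not Bayesian at unambiguous signals, so by Lemma \ref{lm_cones} it violates IIS.
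\medskip

\textbf{IIS and DIV without MON.} Let $C(K)$ be the cone generated by the box $\prod_s[K^-(s),K^+(s)]$. Boxes multiply, so \eqref{eq_mult} holds. With a uniform prior on two states and $K=\{(t,t):\frac18\le t\le\frac14\}$, the posterior odds range over $[\frac12,2]$. This violates MON.
\medskip

\textbf{At most three states.} Let $|S|\le3$ and consider the rule \eqref{eq_three}. IIS is clear. Under the hypothesis of MON, $R_{s's}(K)\le\mu(s')/\mu(s)$, so MON holds. The set \eqref{eq_three} contains $\langle k^\gamma(K^+)^{1-\gamma}\rangle$ for every $k\in K$. So it is nonempty and each of its bounds is attained. It follows that the rule commutes with deleting states, and that it suffices to check \eqref{eq_mult} for sets $K$ and $M$ with the same support.

For such sets, $R_{ss'}(KM)=R_{ss'}(K)R_{ss'}(M)$. This settles supports of size at most two. For three states, use log-odds coordinates. The set \eqref{eq_three} becomes a convex polygon, possibly degenerate, with sides parallel to three fixed lines, and coordinatewise multiplication becomes Minkowski addition. In the plane, each side of a sum of convex polygons is parallel to a side of a summand. The sum is therefore a polygon of the same kind, and its six bounds are the sums of the bounds of the summands. This gives \eqref{eq_mult}, and hence DIV.

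\begin{thebibliography}{99}

\bibitem[Bell(1964)]{Bell64}
Bell, J. S. (1964): ``On the Einstein Podolsky Rosen paradox,'' \emph{Physics}, 1, 195--200.

\bibitem[Chateauneuf et al.(2007)]{CEG07}
Chateauneuf, A., J. Eichberger, and S. Grant (2007): ``Choice under uncertainty with the best and worst in mind: Neo-additive capacities,'' \emph{Journal of Economic Theory}, 137, 538--567.

\bibitem[Cheng(2022)]{Cheng22}
Cheng, X. (2022): ``Relative maximum likelihood updating of ambiguous beliefs,'' \emph{Journal of Mathematical Economics}; arXiv:1911.02678.

\bibitem[Clauser and Horne(1974)]{CH74}
Clauser, J. F. and M. A. Horne (1974): ``Experimental consequences of objective local theories,'' \emph{Physical Review D}, 10, 526--535.

\bibitem[Cobb and Shenoy(2006)]{CS06}
Cobb, B. R. and P. P. Shenoy (2006): ``On the plausibility transformation method for translating belief function models to probability models,'' \emph{International Journal of Approximate Reasoning}, 41, 314--330.

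\bibitem[Cripps(2018)]{Cripps18}
Cripps, M. W. (2018): ``Divisible updating,'' Working paper, University College London.

\bibitem[Gilboa and Schmeidler(1989)]{GS89}
Gilboa, I. and D. Schmeidler (1989): ``Maxmin expected utility with non-unique prior,'' \emph{Journal of Mathematical Economics}, 18, 141--153.

\bibitem[Gilboa and Schmeidler(1993)]{GS93}
Gilboa, I. and D. Schmeidler (1993): ``Updating ambiguous beliefs,'' \emph{Journal of Economic Theory}, 59, 33--49.

\bibitem[Grove and Halpern(1998)]{GH98}
Grove, A. J. and J. Y. Halpern (1998): ``Updating sets of probabilities,'' in \emph{Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence}; arXiv:0906.4332.

\bibitem[Gul and Pesendorfer(2018)]{GP18}
Gul, F. and W. Pesendorfer (2018): ``Evaluating ambiguous random variables and updating by proxy,'' Working paper, Princeton University.

\bibitem[Halpern and Pucella(2005)]{HP05}
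Halpern, J. Y. and R. Pucella (2005): ``Evidence with uncertain likelihoods,'' arXiv:cs/0510079.

\bibitem[Kovach(2024)]{Kovach24}
Kovach, M. (2024): ``Ambiguity and partial Bayesian updating,'' \emph{Economic Theory}; arXiv:2102.11429.

\bibitem[Liang(2019)]{Liang19}
Liang, Y. (2019): ``Learning from unknown information sources,'' Working paper.

\bibitem[Mu et al.(2024)]{MPST24}
Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2024): ``Monotone additive statistics,'' \emph{Econometrica}; arXiv:2102.00618.

\bibitem[Pires(2002)]{Pires02}
Pires, C. P. (2002): ``A rule for updating ambiguous beliefs,'' \emph{Theory and Decision}, 53, 137--152.

\bibitem[Seidenfeld and Wasserman(1993)]{SW93}
Seidenfeld, T. and L. Wasserman (1993): ``Dilation for sets of probabilities,'' \emph{Annals of Statistics}, 21, 1139--1154.

\bibitem[Shishkin and Ortoleva(2023)]{SO23}
Shishkin, D. and P. Ortoleva (2023): ``Ambiguous information and dilation: An experiment,'' \emph{Journal of Economic Theory}, 208, 105610.

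\bibitem[Tang(2020)]{Tang20}
Tang, R. (2020): ``A theory of updating ambiguous information,'' arXiv preprint, December 2020.

\bibitem[Tang(2022)]{Tang22}
Tang, R. (2022): ``A theory of contraction updating,'' Research Paper 2022-058, HKUST Business School.

\bibitem[Voorbraak(1989)]{Voorbraak89}
Voorbraak, F. (1989): ``A computationally efficient approximation of Dempster--Shafer theory,'' \emph{International Journal of Man-Machine Studies}, 30, 525--536.

\bibitem[Yan\c{c}(2026)]{Yanc26}
Yan\c{c}, H. (2026): ``The price of relearning: Ambiguity provenance in dynamic decisions,'' arXiv:2608.16255.

\end{thebibliography}

\end{document}
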